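# Optimal Correctability for Directed Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every conditional distribution of a Bayesian network is misspecified, each within its own Kullback–Leibler ball. How many of them must be inspected in order to predict a bounded quantity of interest to accuracy $\varepsilon$? We prove that the answer is governed by the one-at-a-time model sensitivity indices, although the errors interact nonlinearly. Let $S$ be the sum of the indices of the unknown true network and $\eta$ the total misspecification. An explicit randomized procedure inspects on average at most $(1+\delta)S^2/\varepsilon^2+O(\eta(1+\eta)/(\delta\varepsilon))$ components, whatever the number of vertices, the graph and the state spaces. The leading constant cannot be improved. For every network we prove a lower bound against all adaptive procedures, which for bounded $\eta$ matches our upper bound up to logarithmic factors and the additive term. Deterministic ranking, in contrast, can require a constant fraction of all components.

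## 1. Introduction

A Bayesian network assembles a probability model from parts. Each vertex $l\in V=\{1,\dots,n\}$ of a directed acyclic graph carries a variable $X_l$ and a conditional probability distribution (CPD) $P_l$, and the baseline model $P$ is their product. In scientific applications the CPDs come from different theories and data sets, and all of them are somewhat wrong. Any one can be improved by a targeted experiment or computation, but this is expensive. One wants to improve only as many as are needed to predict a quantity of interest (QoI) $f$.

**A. The correctability problem.** Birmpa, Feng, Katsoulakis and Rey-Bellet [3] assign to each vertex a misspecification level $\eta_l$, measured in Kullback–Leibler (KL) divergence. They compute the largest effect that this vertex alone can have on the QoI, rank the vertices by these *model sensitivity indices*, and correct those at the top. Their sensitivity and correctability theorems concern one vertex at a time. They leave open how many corrections are needed, and which ones, when all vertices are wrong together.

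We formulate the question as follows. The true network $Q$ is unknown, and each $Q_l$ lies in the KL ball of radius $\eta_l$ around $P_l$. An *inspection* of $l$ reveals $Q_l$. We want to predict $\mathbb E_Qf$, for $0\le f\le1$, from few inspections. One may equally read $Q$ as the network that would result from refitting every component.

There are two obstacles. First, interactions between vertices can contribute an amount of order $\min(\eta,1)$ to the QoI, where $\eta=\sum_l\eta_l$, so linearization fails at smaller tolerances. Second, the relevant indices are those of $Q$. They are unknown, and they can be large when every baseline index vanishes.

**B. Mathematical results.** Let $w_l(Q)$ be half the length of the range of the QoI when the $l$-th CPD runs over its ball and the other CPDs are those of $Q$. Define

$$M(w,\varepsilon)=\min\Big\{\sum_lp_l:\ p\in[0,1]^n,\ \sum_{l:\,w_l\ne0}\Big(\frac1{p_l}-1\Big)w_l^2\le\varepsilon^2\Big\}.\tag{1.1}$$

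This is at most $S^2/\varepsilon^2$, where $S=\sum_l|w_l|$. Our main result, Theorem 4.1, gives an unbiased prediction with root mean square error at most $(1+\delta)\varepsilon$. Its expected number of inspections is at most

$$M(w(Q),\varepsilon)+\frac{C\,\eta(1+\eta)}{\delta\varepsilon},$$

where $C$ is an absolute constant. The perturbations are non-parametric, the variables may be continuous, and $f$ is only assumed measurable.

Theorem 5.1 is a converse for every network. For bounded $\eta$, the quantity $\sup_QM(w(Q),\cdot)$ determines the minimax number of inspections up to logarithmic factors and an additive $O(1/\varepsilon)$. For $\eta\le1$, the baseline indices determine it with the exact constant, up to an additive $O(1+\eta^2/\varepsilon^2)$.

**C. Ranking, editing and inspection.** The optimal rule inspects the highest-ranked vertices outright and samples the rest in proportion to their indices. It then amplifies each sampled correction, so that it also accounts for the vertices left out. The resulting model can be signed. If a true Bayesian network is required, Theorem 6.1 produces one by editing $O(\sqrt n)$ CPDs, under a positivity condition. In the threshold model of Section 7, with $\eta$ and a small $\varepsilon$ fixed, these tasks have different costs:

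| Task | Number of components |
|---|---|
| Prediction by a deterministic rule, or by replacing CPDs with the true ones | $\Theta(n)$ |
| Correction by arbitrary edits of CPDs | $\Theta(\sqrt n)$ |
| Prediction by randomized inspection | about $\eta/(\pi\varepsilon^2)$ |

**D. Related work.** The indices come from [3] and rest on the information inequalities of [5]. Inverse-probability weighting is due to Horvitz and Thompson [8], and designs of the form (1.1) are classical for linear totals [7]. Estimating a multilinear polynomial from a reweighted random subset of its variables appears in [1, 4].

The closest results are in query complexity. Using the comparison of noise with erasures in [10, 11], Ben-David and Blais [2, Theorem 8] replace non-adaptive noisy queries to bits by exact queries, at constant overhead. For independent coins with two possible biases, this accounts for the worst-case order $\eta/\varepsilon^2$. Pednekar and Podder [9] treat adaptive noisy queries at overhead $O(\log n)$. Their model corresponds to levels that depend on earlier variables, which we do not consider. Both theorems concern two-valued unknowns, and the resulting bounds do not reflect the sensitivity of the QoI.

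What is new here is the characterization by sensitivity indices, for nonlinear networks with non-parametric KL balls. Its main ingredient is the estimation of all the indices of an unknown network from a number of inspections independent of $n$.

**E. Organization.** Section 2 bounds the interactions and Section 3 estimates the indices. The procedure is given in Section 4 and the lower bounds in Section 5. Section 6 treats editing, Section 7 an example, and Section 8 the limitations. The Appendix contains two Bessel inequalities.

## 2. Interaction Bounds for Bayesian networks

In this section we bound the interactions of each order independently of $n$.

**Notation.** State spaces are standard Borel and the vertices are topologically ordered. Let $\rho_l$ be the set of ancestors of $l$, and $\bar\rho_l=\rho_l\cup\{l\}$. A *network* $Q$ is a list of Markov kernels $Q_l(dx_l\mid x_{\rho_l})$. Thus a vertex may acquire new parents among its ancestors, as it does in the optimizers of [3, Theorem 3.2]. With $R$ the KL divergence, the ambiguity set is

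$$\mathcal D=\{Q:\ R(Q_l(\cdot\mid y)\,\|\,P_l(\cdot\mid y))\le\eta_l\ \text{ for all }l\text{ and }y\}.$$

Vertices with $\eta_l=0$ are never inspected and are left out of all sums over inspectable vertices. The integral $\mathbb E_Qg$ is multilinear in the kernels, and we use the same symbol for signed kernels. We write $\eta_T=\prod_{l\in T}\eta_l$, and similarly for other families of scalars or scalar functions. Expectation over the randomness of a procedure is $\mathbf E$. The letter $C$ denotes absolute constants.

Let $F_l^Q(x,y)$ be the integral of $f$ against the kernels $Q_j$, $j\notin\bar\rho_l$, with $(x_l,x_{\rho_l})=(x,y)$ held fixed. Since $\bar\rho_l$ contains all of its own ancestors, this is a version of $\mathbb E_Q[f\mid X_l=x,X_{\rho_l}=y]$.

Call $l$ *regular* if, for every $y$, all laws in its ball lie between $P_l/2$ and $2P_l$. This holds, for example, if $P_l$ is a finite table with nonzero entries at least $\alpha$ and $\eta_l\le\alpha/7$. Put $b_l=0$ for regular $l$ and $b_l=\eta_l$ otherwise, and set

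$$\kappa=1+\sum_lb_l,\qquad K=432\kappa,\qquad\bar\eta=\kappa\eta\le\eta(1+\eta).$$

**Lemma 2.1.** *For $Q,Q'\in\mathcal D$ there are bounded functions $h_l(x_l,x_{\rho_l})$ and Markov kernels $B_l$ such that, for every value of the ancestors,*

$$Q_l'-Q_l=h_lQ_l+6b_l(B_l-Q_l),\qquad\int h_l\,dQ_l=0,\qquad\int h_l^2\,dQ_l\le36\eta_l,\tag{2.1}$$

*and $Q_l'\le4Q_l+6b_lB_l$.*

*Proof.* Let $q,q'$ be jointly measurable densities with respect to $P_l$. The squared Hellinger distance is at most the KL divergence, so $\int(\sqrt{q'}-\sqrt q)^2dP_l\le4\eta_l$. Put $z=\min(q'/q,4)$ on $\{q>0\}$, and $z=0$ elsewhere. Pointwise,

$$(z-1)^2q\le9(\sqrt{q'}-\sqrt q)^2,\qquad(q'-4q)_+\le\tfrac43(\sqrt{q'}-\sqrt q)^2.$$

Hence $Q_l'=zQ_l+\nu$, where $\nu\ge0$ has mass $d\le6\eta_l$. For regular $l$ we have $\nu=0$. Take $h_l=z-(1-d)$ and $6b_lB_l=\nu+(6b_l-d)Q_l$, with $B_l=Q_l$ if $b_l=0$. ∎

For such a pair, let $\partial_Tg$ be the integral of $g$ with the kernel $Q_l'-Q_l$ at each $l\in T$ and $Q_l$ elsewhere. Define $\partial_TF_l(x,y)$ in the same way when $T\cap\bar\rho_l=\emptyset$. Let $Q^U$ be the network with $B_l$ at $l\in U$ and $Q_l$ elsewhere.

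**Theorem 2.2.** *Let $Q,Q'\in\mathcal D$ and $k\ge0$.*

*(a)* **Interactions.** *For every bounded $g$ with values in a finite-dimensional Hilbert space,*

$$\sum_{|T|=k}\frac{|\partial_Tg|^2}{\eta_T}\le(K/2)^k\max_{|U|\le k}\mathbb E_{Q^U}|g|^2.$$

*(b)* **Conditional interactions.** *If $Q'=P$, then for every $U\subset V$,*

$$\sum_l\ \sum_{|T|=k,\ T\cap\bar\rho_l=\emptyset}\frac{\mathbb E_{Q^U}\operatorname{Var}_{P_l}\big(\partial_TF_l(\cdot,X_{\rho_l})\big)}{\eta_T}\le2^{|U|}K^{k+1}.$$

*Proof.* (a) Expanding (2.1) gives

$$\partial_Tg=\sum_{T=W\sqcup U\sqcup U'}(6b)_U(-6b)_{U'}\,\mathbb E_{Q^U}[gh_W].\tag{2.2}$$

There are $3^k$ terms, and $b_l^2/\eta_l=b_l$. By Cauchy–Schwarz,

$$\frac{|\partial_Tg|^2}{\eta_T}\le108^k\sum_{T=W\sqcup U\sqcup U'}b_Ub_{U'}\frac{|\mathbb E_{Q^U}[gh_W]|^2}{(36\eta)_W}.$$

Sum first over $W$, using Lemma A.1(i) for the network $Q^U$ and the functions $h_l/\sqrt{36\eta_l}$, $l\notin U$. Then use $\sum_{|U|+|U'|\le k}b_Ub_{U'}\le(2\kappa)^k$.

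Only (2.1) was used. The argument therefore applies with $(x_l,x_{\rho_l})$ held fixed, and gives

$$\sum_{|T|=k}(\partial_TF_l(x,y))^2/\eta_T\le(K/2)^k\quad\text{for all }l,x,y.\tag{2.3}$$

(b) Consider first the outer expectation $\mathbb E_Q$, with $\operatorname{Var}_{Q_l}$ in place of $\operatorname{Var}_{P_l}$. Formula (2.2) holds for $\partial_TF_l$, with conditional expectations given $X_{\bar\rho_l}$. The sets occurring in it avoid $\bar\rho_l$, so they do not change the law of $X_{\bar\rho_l}$. The calculation in (a), with Lemma A.1(ii), bounds the sum by $(k+1)(K/2)^k/4$.

By Lemma 2.1,

$$\operatorname{Var}_{P_l}g\le4\operatorname{Var}_{Q_l}g+6b_l\int\Big(g-\int g\,dQ_l\Big)^2dB_l.$$

Together with (2.3), this gives the bound $(k+1+24\sum_lb_l)(K/2)^k\le K^{k+1}$.

For general $U$, group the vertices $l$ according to $U_0=U\cap\rho_l$. Within one group, the outer expectation is that of $Q^{U_0}$, and the integrands do not involve the kernels at $U_0$. Apply the preceding argument after replacing both $P_j$ and $Q_j$ by $B_j$ for $j\in U_0$, where (2.1) then holds with $h_j=0$. There are at most $2^{|U|}$ groups. ∎

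### 2.1. Extrapolated networks

A *design* is a vector of inspection probabilities $p_l>0$. Draw independent $\xi_l\sim\mathrm{Bernoulli}(p_l)$, inspect the vertices with $\xi_l=1$, and form the signed kernels

$$\widehat Q_l=P_l+\frac{\xi_l}{p_l}(Q_l-P_l)=Q_l+\zeta_l(P_l-Q_l),\qquad\zeta_l=1-\frac{\xi_l}{p_l}.\tag{2.4}$$

We call $\widehat Q$ the *extrapolated network*. With $Q'=P$, multilinearity gives

$$\mathbb E_{\widehat Q}\,g=\sum_T\zeta_T\,\partial_Tg.\tag{2.5}$$

The $\zeta_l$ are independent and centered, with variance $1/p_l-1$, so the terms of (2.5) are orthogonal.

The design has *resolution* $t$ if $p_l\ge\min(1,K\eta_l/t)$ for all $l$. Then $\mathbf E\zeta_l^2\le t/(K\eta_l)$, and Theorem 2.2(a) yields

$$\mathbf E\Big|\sum_{|T|=k}\zeta_T\partial_Tg\Big|^2\le t^k\max_{|U|\le k}\mathbb E_{Q^U}|g|^2.\tag{2.6}$$

The smallest design of resolution $t$ inspects at most $K\eta/t$ vertices on average.

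**Remark 2.3.** Taking $t=\varepsilon^2/2$ already predicts any fixed QoI to accuracy $\varepsilon\le1$ from $C\bar\eta/\varepsilon^2$ inspections, chosen without knowing the QoI.

## 3. Model Sensitivity Indices of an unknown network

In this section we estimate all the indices of $Q$ at once.

Fix $l$ and the value $y$ of its ancestors. For bounded $g$ put

$$u_l(g)=\sup_{R(\nu\|P_l)\le\eta_l}\int g\,d(\nu-P_l)=\inf_{c>0}\frac1c\Big[\eta_l+\log\int e^{c(g-\int g\,dP_l)}dP_l\Big].\tag{3.1}$$

The equality is the variational formula of [3, Appendix A]. The supremum is attained by an exponential tilt of $P_l$ or, when no tilt exhausts the budget, by conditioning on the set where $g$ equals its essential supremum. These optimizers are measurable in $y$. Define

$$I_l^\pm(Q)=\pm\,\mathbb E_Q\,u_l\big(\pm F_l^Q(\cdot,X_{\rho_l})\big),\qquad w_l(Q)=\tfrac12\big(I_l^+(Q)-I_l^-(Q)\big).$$

These are the indices of [3, Theorem 3.2] for the network obtained from $Q$ by resetting its $l$-th CPD to $P_l$. With $Q'=P$, the effect $\Delta_l=-\partial_{\{l\}}f$ of the actual error at $l$ satisfies

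$$I_l^-(Q)\le\Delta_l\le I_l^+(Q).\tag{3.2}$$

The seminorm $\|g\|_l=\max(u_l(g),u_l(-g))$ satisfies $|u_l(g)-u_l(g')|\le\|g-g'\|_l$. It is not controlled by the variance, because a KL ball can put mass on very rare events. We use instead

$$\Gamma_l(g)=\iint\big[\cosh(g(x)-g(x'))-1\big]P_l(dx\mid y)P_l(dx'\mid y).$$

**Lemma 3.1.** *For every $c>0$, $\ \|g\|_l^2\le4\eta_l\,(b_l+\Gamma_l(cg))/c^2$.*

*Proof.* Write $\Gamma=\Gamma_l(cg)$. For $0<c'\le c$, Jensen's inequality and the series of $\cosh$ give

$$\log\int e^{\pm c'(g-\int g\,dP_l)}dP_l\le\Gamma_l(c'g)\le(c'/c)^2\Gamma.$$

Inserting $c'=c\sqrt{\eta_l/(\eta_l+\Gamma)}$ in (3.1) proves the claim when $b_l=\eta_l$.

For regular $l$, use $(z-1)^2\le3(z\log z-z+1)$ on $[0,2]$. Cauchy–Schwarz then gives $\|g\|_l^2\le3\eta_l\operatorname{Var}_{P_l}g\le3\eta_l\Gamma/c^2$. ∎

**Theorem 3.2 (Estimation of the indices).** *Let $0<t\le1/4$. There are estimates $\widehat I_l^\pm$, using at most $4K\eta/t$ inspections on average, such that for every $Q\in\mathcal D$*

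$$\sum_l\frac{\mathbf E\big(\widehat I_l^\pm-I_l^\pm(Q)\big)^2}{\eta_l}\le C\kappa t.$$

*Moreover $\sum_lw_l(Q)\le C\sqrt{\bar\eta}$.*

*Proof.* **Step 1: The estimates.** Let $J=\lceil t^{-1/2}\rceil$. Draw independent extrapolated networks $\widehat Q^1,\dots,\widehat Q^J$ of resolution $1/J$, and a further one $\widehat Q^0$ of resolution $t$, using the smallest designs. Since $J^2\le3/t$, the cost is as stated. Let $\operatorname{clip}$ be the projection onto $[-1,2]$, and put

$$\widetilde F_l=\frac1J\sum_{i=1}^J\operatorname{clip}\big(F_l^{\widehat Q^i}\big),\qquad G_l^\pm(y)=\pm u_l\big(\pm\widetilde F_l(\cdot,y)\big),\qquad\widehat I_l^\pm=\mathbb E_{\widehat Q^0}\,G_l^\pm.$$

Write $F_l=F_l^Q$ and $D_l=F_l^{\widehat Q^1}-F_l$. By (2.3) and the expansion (2.5), pointwise $\mathbf ED_l=0$ and $\mathbf ED_l^2\le2/J$. Set

$$A_l(y)=\operatorname{Var}_{P_l}F_l(\cdot,y)+J\,\mathbf E\operatorname{Var}_{P_l}D_l(\cdot,y).$$

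Orthogonality and Theorem 2.2(b) give, for every $U$,

$$\sum_l\mathbb E_{Q^U}A_l\le2^{|U|}K\Big(1+J\sum_{k\ge1}J^{-k}\Big)\le3\cdot2^{|U|}K.\tag{3.3}$$

**Step 2: An exponential moment.** Fix $l,y,x,x'$ and write $[g]=g(x,y)-g(x',y)$. Let

$$a=[F_l]^2+J\,\mathbf E[D_l]^2.$$

Then $a\le9$, and the average of $a$ over $x,x'\sim P_l$ is $2A_l(y)$.

The variable $J[\widetilde F_l-F_l]$ is a sum of $J$ independent copies of $Z=[\operatorname{clip}(F_l+D_l)]-[F_l]$, and $|Z|\le4$. Let $\mathcal B$ be the event that $|D_l|>1$ at $x$ or at $x'$. It has probability at most $4/J$. The map $\operatorname{clip}-\operatorname{id}$ is $1$-Lipschitz and vanishes on $[-1,2]$, so

$$|Z-[D_l]|\le\mathbf 1_{\mathcal B}\big(|[F_l]|+|[D_l]|\big).$$

By Cauchy–Schwarz, $|\mathbf EZ|\le C\sqrt a/J$ and $\mathbf EZ^2\le Ca/J$. As $Z$ is bounded, $\mathbf Ee^{\pm Z}\le\exp(\pm\mathbf EZ+Ca/J)$. Using $a\le9$, we obtain

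$$\mathbf E\cosh\big(J[\widetilde F_l-F_l]\big)\le\cosh(J\,\mathbf EZ)\,e^{Ca}\le1+Ca.$$

Thus $\mathbf E\,\Gamma_l(J(\widetilde F_l-F_l))\le CA_l$. Also $\Gamma_l(F_l)\le CA_l$, because $0\le F_l\le1$. Lemma 3.1, with $c=J$ and with $c=1$, gives

$$\mathbf E\|\widetilde F_l-F_l\|_l^2\le Ct\,\eta_l(b_l+A_l),\qquad\|F_l\|_l^2\le C\eta_l(b_l+A_l).\tag{3.4}$$

**Step 3: Averaging over the ancestors.** By Jensen's inequality, (3.3) and (3.4),

$$\sum_l\mathbf E\big(\mathbb E_QG_l^\pm-I_l^\pm(Q)\big)^2/\eta_l\le C\kappa t.$$

Regard $g=(G_l^\pm/\sqrt{\eta_l})_l$ as a function with values in $L^2(\Omega;\mathbb R^n)$, where $\Omega$ is the finite probability space of $\widehat Q^1,\dots,\widehat Q^J$. By (3.3) and (3.4), $\mathbb E_{Q^U}|g|^2\le C\kappa2^{|U|}$. Applying (2.6) to $\widehat Q^0$,

$$\sum_l\mathbf E\big(\widehat I_l^\pm-\mathbb E_QG_l^\pm\big)^2/\eta_l\le C\kappa\sum_{k\ge1}(2t)^k\le C\kappa t.$$

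This proves the first claim. The second bound in (3.4) gives $\sum_lw_l(Q)^2/\eta_l\le C\kappa$, and Cauchy–Schwarz gives the last claim. ∎

## 4. Stress tests, Sampling and Correctability

We now give the procedure, in four steps.

**Notation.** Put $V_p(w)=\big(\sum_l(1/p_l-1)w_l^2\big)^{1/2}$. It satisfies the triangle inequality in $w$ and decreases in $p$. Taking the maximum of two designs, and the design $p_l=\min(1,\|w\|_1|w_l|/\varepsilon^2)$, respectively, gives

$$M(w+w',\varepsilon+\varepsilon')\le M(w,\varepsilon)+M(w',\varepsilon'),\qquad M(w,\varepsilon)\le\frac{\|w\|_1^2}{\varepsilon^2}\le\frac\eta{\varepsilon^2}\sum_l\frac{w_l^2}{\eta_l}.\tag{4.1}$$

For $w\ne0$, the minimum in (1.1) is attained at

$$p_l=\min(1,|w_l|/\tau),\qquad\text{where }\sum_l(\tau|w_l|-w_l^2)_+=\varepsilon^2.\tag{4.2}$$

Indeed, this design has $V_p(w)=\varepsilon$ and minimizes $V_p(w)^2+\tau^2\sum_lp_l$ term by term.

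Fix $\varepsilon,\delta\in(0,1]$ and put $t=\delta\varepsilon/C_1$, with $C_1$ a large absolute constant.

**Step 1: Stress tests.** Compute $\widehat I_l^\pm$ by Theorem 3.2. Let $\widehat w_l=(\widehat I_l^+-\widehat I_l^-)/2$ and $\widehat c_l=(\widehat I_l^++\widehat I_l^-)/2$.

**Step 2: Design.** Let $p'$ attain $M(\widehat w,(1+\delta/2)\varepsilon)$, and put $p_l=\max\big(p_l',\min(1,K\eta_l/t)\big)$.

**Step 3: Inspection.** Draw a fresh extrapolated network $\widehat Q$ with design $p$.

**Step 4: Corrected prediction.** Output $\widehat\Phi=\mathbb E_{\widehat Q}f+\sum_l\zeta_l\widehat c_l$.

**Theorem 4.1 (Correctability).** *For every baseline $P$, every QoI $0\le f\le1$ and every $Q\in\mathcal D$, the following hold.*

*(a)* **Accuracy.** *$\mathbf E\widehat\Phi=\mathbb E_Qf$ and $\big(\mathbf E(\widehat\Phi-\mathbb E_Qf)^2\big)^{1/2}\le(1+\delta)\varepsilon$.*

*(b)* **Cost.** *The expected number of inspections is at most $M(w(Q),\varepsilon)+C\bar\eta/(\delta\varepsilon)$.*

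*Proof.* (a) Condition on Step 1. By (2.5),

$$\widehat\Phi-\mathbb E_Qf=\sum_l\zeta_l(\widehat c_l-\Delta_l)+\sum_{|T|\ge2}\zeta_T\partial_Tf,$$

which has mean zero. Let $r_l=\max_\pm|\widehat I_l^\pm-I_l^\pm(Q)|$. By (3.2), $|\widehat c_l-\Delta_l|\le|\widehat w_l|+r_l$. The design has resolution $t$, so by (2.6) the conditional root mean square error is at most

$$V_p(\widehat w)+\Big(\frac tK\sum_l\frac{r_l^2}{\eta_l}\Big)^{1/2}+2t.\tag{4.3}$$

The first term is at most $(1+\delta/2)\varepsilon$. By Theorem 3.2, the second has $L^2$ norm at most $Ct$. The claim follows for large $C_1$.

(b) Step 1 and the resolution requirement together cost at most $5K\eta/t\le C\bar\eta/(\delta\varepsilon)$. Since $|\widehat w_l-w_l(Q)|\le r_l$, (4.1) gives

$$\mathbf E\sum_lp_l'\le M(w(Q),\varepsilon)+\frac{4\eta}{\delta^2\varepsilon^2}\sum_l\frac{\mathbf Er_l^2}{\eta_l}\le M(w(Q),\varepsilon)+\frac{C\bar\eta}{\delta\varepsilon}.\qquad∎$$

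**Remark 4.2.** Rescaling $\varepsilon$ and $\delta$ gives the bound in the abstract. By (4.2), ranking identifies the vertices above the threshold $\tau$, which are always inspected. Below the threshold, the indices serve as sampling probabilities.

## 5. Mathematical analysis of optimality

In this section we compare Theorem 4.1 with all other procedures. These may be randomized, adaptive and biased. Let $m^*(\varepsilon)$ be the infimum of the worst-case expected number of inspections, over procedures with root mean square error at most $\varepsilon$ throughout $\mathcal D$.

For $Q^+,Q^-\in\mathcal D$, let $Q^0\in\mathcal D$ have kernels $(Q_l^++Q_l^-)/2$. The *half-effects* of the pair are the numbers $a_l=\partial_{\{l\}}f$, computed for $(Q,Q')=(Q^0,Q^+)$.

**Theorem 5.1.** *Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. For every baseline, QoI and choice of levels, the following hold.*

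*(a)* **Lower bound.** *For the half-effects $a$ of any pair in $\mathcal D$,*

$$m^*((1-\delta)\varepsilon)\ge(1-\delta)M(a,\varepsilon)-C\Big(\frac{\bar\eta}{\delta^2\varepsilon}+\frac1{\delta^3}\Big).$$

*(b)* **Tightness for every network.** *Let $\varepsilon\le1/2$ and $d=\lceil C(\bar\eta+\log(1/\varepsilon))\rceil$. Then*

$$\sup_{Q\in\mathcal D}M(w(Q),6d^2\varepsilon)\le Cd\,\big(m^*(\varepsilon)+\bar\eta/\varepsilon+1\big).$$

*(c)* **Exact constant under weak misspecification.** *Let $\eta\le1$, $\delta\le1/4$ and $E=C\delta^{-3}(1+\eta^2/\varepsilon^2)$. Then*

$$m^*((1+\delta)\varepsilon)\le M(w(P),\varepsilon)+E,\qquad m^*((1-2\delta)\varepsilon)\ge(1-\delta)M(w(P),\varepsilon)-E.$$

In (c), the main term can have order $\eta/\varepsilon^2$, which dominates $E$ when $\varepsilon^2\ll\eta\ll1$.

*Proof of (a).* We use a stratified version of the van Trees argument [6].

**Step 1: The prior.** Exchanging $Q_l^+$ and $Q_l^-$ where necessary, assume $a_l\ge0$. Put $t=\delta\varepsilon/8$ and $A=\{l:0<\eta_l\le t/K\}$. At most $K\eta/t$ uncertain vertices lie outside $A$. Hence

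$$M':=M(a\mathbf 1_A,\varepsilon)\ge M(a,\varepsilon)-K\eta/t,$$

and we may assume $a\mathbf 1_A\ne0$. Choose $\tau$ for this vector as in (4.2), and put $\varphi(x)=\tau^2-(\tau-x)_+^2$. Then

$$\sum_{l\in A}\varphi(a_l)=\varepsilon^2+\tau^2M'.\tag{5.1}$$

Let $\beta=\delta/4$, $J=\lceil1/\beta\rceil$ and $\theta^2=\min(\beta^2,t/(K\eta))$. Assign $l\in A$ to the stratum $j(l)=\min(J,\lfloor a_l/(\beta\tau)\rfloor+1)$. The numbers $\gamma_j=(1-\beta)\tau(1-j\beta)_+$ satisfy

$$(1-\beta)(\tau-a_l-\beta\tau)\le\gamma_{j(l)}\le(1-\beta)(\tau-a_l)_+.\tag{5.2}$$

Draw $\mu_1,\dots,\mu_J$ independently with density $\psi(\mu)=\theta^{-1}\cos^2(\pi\mu/(2\theta))$ on $[-\theta,\theta]$. Its Fisher information is $\pi^2/\theta^2$. Given $\mu$, draw independent signs $s_l$ with means $\mu_{j(l)}$. The true network $Q^s$ has kernel $Q_l^{s_l}$ for $l\in A$ and $Q_l^0$ elsewhere. For the rest of this proof, $\mathbf E$ also averages over this prior.

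**Step 2: Under this prior the QoI is nearly linear.** We have $\mathbb E_{Q^s}f=\sum_{T\subset A}s_T\partial_Tf$. Write $s_l=(s_l-\mu_{j(l)})+\mu_{j(l)}$. Orthogonality given $\mu$, followed by Cauchy–Schwarz, yields

$$\mathbf E\Big(\sum_{|T|=k}s_T\partial_Tf\Big)^2\le\sum_{|W|\le k}(\theta^2\eta)^{k-|W|}\sum_{T\supset W,\ |T|=k}\frac{(\partial_Tf)^2}{\eta_{T\setminus W}}\le(2t)^k.$$

The last inequality uses $\theta^2\eta\le t/K$, $\eta_W\le(t/K)^{|W|}$ and Theorem 2.2(a). The terms of order at least two therefore have total $L^2$ norm at most $4t=\delta\varepsilon/2$.

Consequently, a procedure with error $(1-\delta)\varepsilon$ gives an estimate $\widehat L$ of $L=\sum_{l\in A}a_ls_l$ with

$$\mathbf E(L-\widehat L)^2\le(1-\delta/2)^2\varepsilon^2\le(1-3\beta)\varepsilon^2.\tag{5.3}$$

**Step 3: An information inequality.** We may let an inspection of $l\in A$ reveal $s_l$. Let $\mathcal T$ consist of the procedure's coins and answers, and let $O\subset A$ be the inspected set. Given $(\mu,\mathcal T)$, the uninspected signs retain their original independent laws. Given $\mathcal T$, the $\mu_j$ are independent, and their densities have logarithmic derivatives

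$$\sigma_j=\frac{\psi'(\mu_j)}{\psi(\mu_j)}+\sum_{l\in O,\ j(l)=j}\frac{s_l}{1+\mu_js_l}.$$

Given $\mu$, the sum is a martingale in the order of inspection. Thus

$$\mathbf E\sigma_j^2=\frac{\pi^2}{\theta^2}+\mathbf E\sum_{l\in O,\ j(l)=j}\frac1{1-\mu_j^2}.$$

Integration by parts in $\mu_j$ gives $\mathbf E[\sigma_j\mid\mathcal T]=0$ and $\mathbf E[L\sigma_j\mid\mathcal T]=-\sum_{l\in A\setminus O,\ j(l)=j}a_l$. Define

$$Z=\sum_{l\in A\setminus O}a_l(s_l-\mu_{j(l)})-\sum_j\gamma_j\sigma_j.$$

Given $\mathcal T$, its summands are centered and orthogonal. Therefore

$$\begin{aligned}\mathbf E(L-\widehat L)^2&\ge2\,\mathbf E[LZ]-\mathbf EZ^2\\&\ge\mathbf E\sum_{l\in A\setminus O}\big((1-\beta^2)a_l^2+2\gamma_{j(l)}a_l\big)-\mathbf E\sum_{l\in O}\frac{\gamma_{j(l)}^2}{1-\beta^2}-\frac{J\pi^2\tau^2}{\theta^2}.\end{aligned}$$

Add $\tau^2\mathbf E|O|$ to both sides and apply (5.2). There are three cases.

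- An inspected vertex contributes at least $\varphi(a_l)$.
- An uninspected vertex with $a_l<\tau$ contributes at least $(1-\beta)(\varphi(a_l)-2\beta\tau a_l)\ge(1-3\beta)\varphi(a_l)$.
- An uninspected vertex with $a_l\ge\tau$ contributes at least $(1-\beta^2)\varphi(a_l)$.

By (5.1) and (5.3), $\mathbf E|O|\ge(1-3\beta)M'-J\pi^2/\theta^2$. This proves (a). ∎

For the remaining parts we need to know how first-order effects vary across $\mathcal D$.

**Lemma 5.2.** *Let $Q,Q',Q''\in\mathcal D$. Let $g_l(\lambda)=\sum_kg_l^{(k)}\lambda^k$ be the integral of $f$ with kernel $Q_l''-Q_l$ at $l$ and $Q_j+\lambda(Q_j'-Q_j)$ at each $j\ne l$. Then*

$$\frac{\|g^{(k)}\|_1^2}\eta\le\sum_l\frac{(g_l^{(k)})^2}{\eta_l}\le\frac{(2K)^{k+1}\eta^k}{k!}.$$

*Proof.* Write $g_l^{(k)}=\sum_{|T|=k,\ l\notin T}g_{l,T}$, where $T$ is the set of vertices carrying $Q_j'-Q_j$. Form a network by choosing $Q_j'$ or $Q_j''$ at each vertex with a fair coin. Apply Theorem 2.2(a), at order $k+1$, to $Q$ and this network. Each $g_{l,T}$ occurs with probability $2^{-k-1}$, so

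$$\sum_{l,T}g_{l,T}^2/(\eta_l\eta_T)\le(2K)^{k+1}.$$

Conclude by Cauchy–Schwarz and $\sum_{|T|=k}\eta_T\le\eta^k/k!$. ∎

*Proof of Theorem 5.1(b).* Fix $Q$, and let $Q_l^\pm$ be the kernels attaining $I_l^\pm(Q)$. For $\lambda\in[0,1]$, let $a(\lambda)$ be the half-effects of the pair with kernels $(1-\lambda)Q_l+\lambda Q_l^\pm$. Then $a(\lambda)$ is a polynomial, with $a(0)=0$ and $a'(0)=w(Q)$.

Apply Lemma 5.2 with $Q'_l=(Q_l^++Q_l^-)/2$ and $Q''=Q^\pm$. The coefficient of $\lambda^{k+1}$ in $a$ has $\ell^1$ norm at most $((2K\eta)^{k+1}/k!)^{1/2}$. By the choice of $d$, the truncation $\widetilde a$ of $a$ at degree $d$ satisfies $\|a-\widetilde a\|_1\le\varepsilon$ on $[0,1]$.

Interpolate at the extremal points $\lambda_0,\dots,\lambda_d$ of the Chebyshev polynomial of degree $d$ on $[0,1]$. This gives

$$w(Q)=\widetilde a'(0)=\sum_i\omega_i\,\widetilde a(\lambda_i),\qquad\sum_i|\omega_i|=2d^2.$$

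For the last identity, note that the weights alternate in sign and apply the interpolation formula to the Chebyshev polynomial itself. By (4.1) and scaling,

$$M(w(Q),6d^2\varepsilon)\le\sum_iM(\widetilde a(\lambda_i),3\varepsilon)\le\sum_i\big(M(a(\lambda_i),2\varepsilon)+1\big).$$

Bound each term by (a), with $\delta=1/2$. ∎

*Proof of Theorem 5.1(c).* Here $K\le864$. Take $Q=P$ in the preceding construction. Summing the coefficient bounds gives $\|a(1)-w(P)\|_1\le C\eta$, so

$$M(w(P),\varepsilon)\le M(a(1),(1-\delta)\varepsilon)+C\eta^2/(\delta\varepsilon)^2.$$

The lower bound now follows from (a), applied at tolerance $(1-\delta)\varepsilon$.

For the upper bound, apply Lemma 5.2 with base network $P$ and with $Q'=Q''$ the true network. Then $g_l(1)=\Delta_l$ and $I_l^-(P)\le g_l(0)\le I_l^+(P)$. Moreover, $r_l=|g_l(1)-g_l(0)|$ satisfies $\sum_lr_l^2/\eta_l\le C\eta$.

Run Steps 2–4 with $\widehat I_l^\pm=I_l^\pm(P)$, with $p'$ attaining $M(w(P),\varepsilon)$, and with $t=\min(\delta\varepsilon,\delta^2\varepsilon^2/\eta)/C_1$. The argument for (4.3) bounds the error by $\varepsilon+C\sqrt{t\eta}+2t\le(1+\delta)\varepsilon$. The additional cost is at most $K\eta/t\le E$. ∎

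## 6. Correctability by editing few components

With larger inspection probabilities, the extrapolated network is a true Bayesian network. It then corrects many QoIs at once, so that any which were already accurate remain within tolerance.

**Theorem 6.1.** *Suppose that $Q\in\mathcal D$ and $Q_l\ge(1-d_l)P_l$ for all $l$. For $\lambda>0$, take $p_l=\min(1,\max(d_l,\lambda\sqrt{\eta_l}))$ in (2.4). Then:*

*(a) $\widehat Q$ is a Bayesian network and uses only edges of $P$ or $Q$. On average it differs from $P$ in at most $\sum_ld_l+\lambda\sqrt{n\eta}$ CPDs.*

*(b) For each QoI $0\le f\le1$, $\ \mathbf P\big(|\mathbb E_{\widehat Q}f-\mathbb E_Qf|\ge\varepsilon\big)\le2e^{-\lambda^2\varepsilon^2}$.*

For tables with nonzero entries at least $\alpha$, one may take $d_l=\sqrt{2\eta_l/\alpha}$. Thus $C\sqrt{n\eta}\,(\alpha^{-1/2}+\sqrt{\log(2J)}/\varepsilon)$ edits on average correct any $J$ given QoIs with probability at least $0.9$.

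*Proof.* Part (a) follows from (2.4) and Cauchy–Schwarz. For (b) we use the tensorization of strong data-processing inequalities, as in [10].

Let $p_l<1$ and fix the ancestors. Let $k_0,k_1$ be the densities of $\widehat Q_l$ with respect to $P_l$ when $\xi_l=0,1$. The function $((1+u)\log(1+u)-u)/u^2$ is decreasing, with values $1$ at $-1$ and $1/2$ at $0$. Hence

$$H^2:=\int(\sqrt{k_1}-\sqrt{k_0})^2dP_l\le R(k_1P_l\|P_l)\le2\eta_l/p_l^2\le2/\lambda^2.$$

For $k_s=(1-s)k_0+sk_1$, Cauchy–Schwarz gives $\int(k_1-k_0)^2/k_s\,dP_l\le H^2/(s(1-s))$. Integrating twice in $s$ from $p_l$,

$$R(k_sP_l\,\|\,Q_l)\le H^2\,R(\mathrm{Bernoulli}(s)\,\|\,\mathrm{Bernoulli}(p_l)).$$

Condition $\xi$ on an event $\mathcal A$ of positive probability, and then sample $X$ from $\widehat Q$. The variables $X_{<l}$ depend on $\xi$ only through $\xi_{<l}$. The chain rule and convexity of KL divergence therefore give

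$$R(\mathrm{law}(X)\|Q)\le\frac2{\lambda^2}\sum_l\mathbf E\big[R\big(\mathrm{law}(\xi_l\mid\xi_{<l},\mathcal A)\,\|\,\mathrm{Bernoulli}(p_l)\big)\,\big|\,\mathcal A\big]=\frac2{\lambda^2}\log\frac1{\mathbf P(\mathcal A)}.$$

If $\mathcal A$ is either one-sided deviation event, the left side is at least $2\varepsilon^2$ by Pinsker's inequality. ∎

## 7. A threshold model

Let $n$ be odd, and let the baseline consist of $n$ independent fair signs. Take $f=\mathbf 1\{\sum_lX_l>0\}$ and $\eta_l=\eta/n$. We fix $\eta>0$ and let $n\to\infty$. The ambiguity set allows each mean to vary in $[-\gamma,\gamma]$, where $\gamma\sim\sqrt{2\eta/n}$. All vertices are regular for large $n$, so $\bar\eta=\eta$.

**Randomized inspection.** We have $w_l(Q)=\frac\gamma2\,Q(\sum_{j\ne l}X_j=0)$. By Fourier inversion, this probability is at most

$$\frac1\pi\int_{-\pi/2}^{\pi/2}\big(1-(1-\gamma^2)\sin^2u\big)^{(n-1)/2}du\sim\sqrt{\frac2{\pi n}},$$

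with asymptotic equality at $Q=P$. Thus $\sup_Q\|w(Q)\|_1\to\sqrt{\eta/\pi}$.

The pair with all means $\pm\gamma$ has half-effects $w(P)$, and $M(w(P),\varepsilon)\to\eta/(\pi\varepsilon^2)$. Theorems 4.1 and 5.1(a) give

$$m^*(\varepsilon)=\frac{\eta/\pi+o(1)}{\varepsilon^2}\qquad\text{as }n\to\infty\text{ and then }\varepsilon\to0.$$

The leading constant in Theorem 4.1 is therefore sharp for every $\eta$.

**Deterministic rules.** Suppose that a deterministic rule inspects $k$ vertices when the truth is $P$. Setting all other means to $+\gamma$, or to $-\gamma$, leaves its observations unchanged. The two resulting QoIs are $\mathcal N(\pm\sqrt{2\eta}\,(1-k/n))+o(1)$, where $\mathcal N$ is the standard normal distribution function. Accuracy $\varepsilon\le1/4$ thus forces

$$k\ge\big(1-3\varepsilon/\sqrt{2\eta}-o(1)\big)\,n.$$

This applies to every deterministic ranking, even one recomputed after each correction.

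**Replacement and editing.** Let all true means equal $\gamma$, and fix $\varepsilon<\mathcal N(\sqrt{2\eta})-1/2$. Replacing $k$ CPDs by the true ones gives the QoI $\mathcal N(\sqrt{2\eta}\,k/n)+o(1)$, so $\Omega(n)$ replacements are needed.

Arbitrary edits of $k$ CPDs move $\sum_lX_l$ by at most $2k$, and hence move the QoI by at most $C(k+1)/\sqrt n$. So $\Omega(\sqrt n)$ edits are needed, matching Theorem 6.1.

## 8. Conclusions

The model sensitivity indices govern the cost of correcting a QoI even when all components are misspecified together. To attain this cost, one estimates the indices at the true network, uses them as sampling probabilities, and extrapolates the sampled corrections.

The theorems count inspections. They do not bound the computation needed to integrate against a signed network, which can be large. The QoI must be bounded, and each level $\eta_l$ must hold for all values of the ancestors, as in the single-vertex ambiguity sets of [3]. For irregular vertices we do not claim that the factor $\kappa$ is necessary. The exact minimax constant for a general network outside the weakly misspecified regime remains open.

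## Appendix A. Two Bessel inequalities

Products of the functions $h_l$ need not be orthogonal in a Bayesian network. The following inequalities replace orthogonality.

**Lemma A.1.** *Let $N$ be a network. For $j$ in a set $A$, let $h_j(x_j,x_{\rho_j})$ be bounded, with $\int h_j\,dN_j=0$ and $\int h_j^2\,dN_j\le1$ for all values of the ancestors. Put $\Pi_lg=\mathbb E_N[g\mid X_{\bar\rho_l}]-\mathbb E_N[g\mid X_{\rho_l}]$. Let $W$ range over subsets of $A$, and take norms in $L^2(N)$.*

*(i) For Hilbert-valued $g$, $\ \sum_W|\mathbb E_N[gh_W]|^2\le\|g\|^2$.*

*(ii) For real $g$, $\ \sum_l\sum_{|W|=k,\ W\cap\bar\rho_l=\emptyset}\|\Pi_l(gh_W)\|^2\le(k+1)\operatorname{Var}_Ng$.*

*Proof.* (i) If $G,G'$ depend only on $X_{<j}$, then $\|G+h_jG'\|^2\le\|G\|^2+\|G'\|^2$. Induction on the largest index gives $\|\sum_Wc_Wh_W\|^2\le\sum_W|c_W|^2$ for arbitrary constant vectors $c_W$. The claim is the dual inequality.

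(ii) Let $\nabla_lg=\mathbb E_N[g\mid X_{\le l}]-\mathbb E_N[g\mid X_{<l}]$. Split $W$ into its parts $W_<$ below $l$ and $W_>$ above $l$. The Markov property gives

$$\Pi_l(gh_W)=\mathbb E_N\big[h_{W_<}\nabla_l(gh_{W_>})\mid X_{\bar\rho_l}\big].$$

Conditioning on $X_{\bar\rho_l}$ leaves the other kernels unchanged. Applying (i) conditionally, the sum of the squared norms over $W_<$ is at most $\|\nabla_l(gh_{W_>})\|^2$. The sum in (ii) is therefore at most $s_0+\dots+s_k$, where

$$s_i=\sum_l\ \sum_{|W|=i,\ W\subset\{l+1,\dots,n\}}\|\nabla_l(gh_W)\|^2.$$

We have $s_0=\operatorname{Var}_Ng$. For nonempty $W$ with $j=\min W$,

$$\sum_{l<j}\|\nabla_l(gh_W)\|^2\le\big\|\mathbb E_N[h_j\nabla_j(gh_{W\setminus\{j\}})\mid X_{<j}]\big\|^2\le\|\nabla_j(gh_{W\setminus\{j\}})\|^2.$$

Summing over $W$ gives $s_i\le s_{i-1}$, which completes the proof. ∎
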